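# NEWTON'S METHOD WITH MEMORY FOR TAME NON-DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kummer's theorem bounds the speed of the generalized Newton method by the linearization error at the solution. We obtain faster guaranteed convergence for Lipschitz equations in $R^n$ which are definable in an o-minimal structure and have uniformly invertible generalized Jacobians. Each step still uses one function value, one Jacobian and one linear system. For equations definable in $R_{an,\exp}$ the error after $k$ steps is $O(\exp(-ck^2))$, whereas Newton's method may reach only $\exp(-(2+o(1))k\log k)$. For subanalytic equations with known Puiseux denominator $q$ the order is at least $1+c/\sqrt q$, whereas Newton's method may have order $1+1/q$. Here $c>0$ is absolute. The estimates hold for a set of starting points of density one at the solution and, after finitely many restarts, for all nearby starting points. For deterministic methods using values and first derivatives, the powers $k^2$ and $\sqrt q$ cannot be improved.

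**Keywords**

Newton's method, Lipschitz functions, o-minimal structures, extrapolation, speed of convergence, lower bounds

## 0. Introduction

We ask how fast a regular solution $\bar x$ of

$$f(x)=0 \tag{0.1}$$

can be computed when $f:X\to Y$ is not differentiable. Here $X,Y$ are real Banach spaces, and a non-empty set $G(x)\subset L(X,Y)$ replaces the derivative. The usual method is

**ALG 1**

step $k$: choose $A\in G(x^k)$ and let $x^{k+1}$ solve $f(x^k)+A(x-x^k)=0$.

Theorem 1 and Proposition 3 of B. Kummer (1988) give local superlinear convergence. Their essential hypotheses are a uniform bound $\|A^{-1}\|\le l$ and

$$\omega(r):=\sup\Big\{\frac{\|f(x)-A(x-\bar x)\|}{\|x-\bar x\|}:\ 0<\|x-\bar x\|\le r,\ A\in G(x)\Big\}\to0\quad(r\to0). \tag{0.2}$$

One step multiplies an error $r$ by at most $l\omega(r)$.

This theory has been extended widely; see L. Qi and J. Sun (1993) and D. Klatte and B. Kummer (2018). H. Gfrerer and J.V. Outrata (2021) and T. Roubal (2026) treat inclusions, and V. Charisopoulos and D. Davis (2022) admit singular Jacobians. In these works the speed remains tied to a modulus like $\omega$.

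The closest earlier result is due to J. Bolte, A. Daniilidis and A. Lewis (2009). They prove (0.2) for the Clarke Jacobian of every Lipschitz function definable in an o-minimal structure. For subanalytic $f$ they obtain an order $1+\gamma$ with some $\gamma>0$. This $\gamma$ may be arbitrarily small. Once $\exp$ and $\log$ are admitted, ALG 1 need not have any order above one.

We show that $\omega$ is not the true limit for these equations, and we determine that limit closely. The linearization error of a definable function varies regularly from scale to scale, so earlier steps can be used to cancel it. The resulting method is called ALG 3. The table gives the number of steps for accuracy $e^{-\Lambda}$ as $\Lambda\to\infty$, up to absolute factors, at a zero with uniformly invertible generalized Jacobians.

| Lipschitz $f:R^n\to R^n$ | ALG 1 may need | ALG 3 needs at most | any deterministic first-order method may need |
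|---|---|---|---|
| definable in $R_{an,\exp}$ | $\Lambda/\log\Lambda$ | $\sqrt\Lambda$ | $\sqrt{\Lambda/\log\Lambda}$ |
| subanalytic, denominator $q$ | $q\log\Lambda$ | $\sqrt q\,\log\Lambda$ | $\sqrt q\,\log\Lambda$ |

In an arbitrary o-minimal structure, ALG 3 attains the error $O((k!)^{-b})$ for any prescribed positive integer $b$.

The scope of these statements is limited in three ways.

- They need definability and finite dimension in addition to Kummer's hypotheses. In Banach spaces we assume corresponding properties of a solution path.
- They are local. They hold for starting points in a set of density one at $\bar x$, or for all nearby starting points if restarts are allowed.
- They concern the guaranteed speed. ALG 1 is faster on many individual equations, for instance whenever it converges quadratically.

Several tools are borrowed. Extrapolation along a path in a fractional power of its parameter occurs in A.P. Morgan, A.J. Sommese and C.W. Wampler (1992) and in J. Stoer, M. Wechs and S. Mizuno (1998). Our interpolation formula is of the type introduced by D. Levin (1973) and A. Sidi (1982). The lower bounds adapt the adversary argument of R. Brent, S. Winograd and P. Wolfe (1973). Proposition 4 is in the spirit of L. van den Dries, A. Macintyre and D. Marker (1997) and of T. Kaiser and P. Speissegger (2019).

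Section 1 contains the convergence theorem in Banach spaces. Section 2 verifies its hypotheses for definable equations and proves the lower bounds. Section 3 deals with restarts and costs.

**Notations:** $B$ is the closed unit ball, $R^n$ carries the Euclidean norm, and $\partial f$ is the Clarke Jacobian. We put $\Omega_R=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0,\ |\zeta|>R\}$. A function of $\tau\to+\infty$ is *negligible* if it is $O(e^{-C\sqrt\tau})$ for every $C$.

## 1. Basic results

A *schedule* consists of increments $1\le\Delta_0\le\Delta_1\le\dots$, integers $1\le m_k\le k$ for $k\ge1$, and a function $\varphi$. We require one of the following:

$$\varphi(\sigma)=\sigma\quad\text{and}\quad\Delta_k\le2\Delta_{k-m_k}\ \text{ for all }k\ge1, \tag{1.1}$$

$$\varphi(\sigma)=e^{-\sigma/q}\quad\text{and}\quad\Delta_0\ge q,\quad q\text{ a positive integer}. \tag{1.2}$$

Put $\sigma_k=\sum_{j<k}\Delta_j$, $\theta_k=e^{-\sigma_k}$ and $s_k=\varphi(\sigma_k)$.

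As in Kummer's paper, let $F$ be a multifunction from $X\times X$ to $Y$. For a fixed $y\in Y$ define

$$S_k(t)=\{x:\ \theta_ky\in F(x,t)\}.$$

For equation (0.1) we always take $F(x,t)=f(t)+G(t)(x-t)$ and $y=f(x^0)$.

**ALG 3**

step 0: put $z^0=x^0$ and choose $x^1\in S_1(x^0)$.

step $k$: choose $z^k\in S_k(x^k)$. Find $\xi\in X$ and an $X$-valued polynomial $P$ of degree $<m_k$ such that

$$\pi(\sigma)=\xi+e^{-\sigma}P(\varphi(\sigma))\quad\text{satisfies}\quad\pi(\sigma_j)=z^j\quad(k-m_k\le j\le k). \tag{1.3}$$

Put $x^{k+1}=\pi(\sigma_{k+1})$.

Thus one Newton step towards the residual $\theta_ky$ is followed by an extrapolation.

**Proposition 1.** Problem (1.3) has a unique solution, which depends linearly on the data. If $\|z^j\|\le\theta_jE$ for $k-m_k\le j\le k$, then

$$\|\pi(\sigma_{k+1})\|\le32^{m_k}\theta_kE.$$

*Proof.* Write $m=m_k$. Let $w_j=\prod_{i\ne j}(s_j-s_i)^{-1}$ be the weights of the divided difference on $s_{k-m},\dots,s_k$. The values $(z^j-\xi)/\theta_j$ belong to a polynomial of degree $<m$ exactly when

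$$\xi\sum w_j/\theta_j=\sum w_jz^j/\theta_j. \tag{1.4}$$

Let $\Sigma$ be the sum of the absolute values, at $s_{k+1}$, of the Lagrange basis polynomials for $s_{k-m+1},\dots,s_k$. We claim

$$\sum|w_j|\le8^m\theta_k\Big|\sum w_j/\theta_j\Big|,\qquad\Sigma\le4^m/2. \tag{1.5}$$

In case (1.1), all gaps between $s_{k-m},\dots,s_{k+1}$ lie in $[\Delta/2,\Delta]$, where $\Delta=\Delta_k$. Hence

$$\sum|w_j|\le\frac{4^m}{m!\,\Delta^m},\qquad\Sigma\le2^{m-1}\sum_{i=1}^m\binom mi.$$

By the Hermite–Genocchi formula, a divided difference of $e^s$ increases with each node. Comparison with the nodes $s_k-i\Delta$ gives

$$\sum w_j/\theta_j\ge\frac{(1-e^{-\Delta})^m}{\theta_k\,m!\,\Delta^m}\ge\frac{2^{-m}}{\theta_k\,m!\,\Delta^m},$$

and (1.5) follows.

In case (1.2) we have $|s_i-s_j|\ge\frac12\max(s_i,s_j)$ for $i\ne j$. Therefore $|w_j|\le2^m/(s_{k-m}\cdots s_{k-1})$ and $\Sigma\le m2^{m-1}$. Expanding the identity $[\zeta_0,\dots,\zeta_i](s-t)^{-1}=(-1)^i\prod(\zeta_j-t)^{-1}$ in powers of $t$ yields

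$$[\zeta_0,\dots,\zeta_i]\,s^{-q}=(-1)^i\,\frac{\mathsf h_{q-1}(1/\zeta_0,\dots,1/\zeta_i)}{\zeta_0\cdots\zeta_i}, \tag{1.6}$$

where $\mathsf h_{q-1}$ is the sum of all monomials of degree $q-1$. Since $1/\theta_j=s_j^{-q}$, we obtain $|\sum w_j/\theta_j|\ge1/(\theta_ks_{k-m}\cdots s_{k-1})$. Again (1.5) follows.

Now (1.4) determines $\xi$, and $\|\xi\|\le8^m\theta_kE$. Consequently $\|P(s_j)\|\le2\cdot8^mE$ at the interpolation nodes, and $\|P(s_{k+1})\|\le32^mE$. The assertion follows because $\theta_{k+1}\le\theta_k/2$. ∎

We compare the iterates with a path

$$p(\sigma)=\bar x+re^{-\sigma}\psi(\sigma)\quad(\sigma\ge0),\qquad p(0)=x^0,\quad r>0.$$

Put $r_k=r\theta_k$ and $p^k=p(\sigma_k)$. Our first hypothesis is that, for some $M\ge1$ and all $k\ge1$,

$$\emptyset\ne S_k(t)\subset p^k+\frac M{r_k}\|t-p^k\|^2B\qquad\text{whenever }\|t-p^k\|\le\frac{r_k}M. \tag{1.7}$$

This is a one-step estimate of Kummer's type at $p^k$. Its constant may blow up, and its range may shrink, as $p^k$ approaches $\bar x$.

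The second hypothesis concerns the numbers

$$E_k=\inf_{\deg Q<m_k}\ \max_{k-m_k\le j\le k+1}\|\psi(\sigma_j)-Q(s_j)\|.$$

**Theorem 1.** Let $1\ge\delta_0\ge\delta_1\ge\dots>0$ and $K\ge1$ satisfy

$$32^{m_k}e^{\Delta_k}\delta_{k-m_k}^2\le K\delta_{k+1}\qquad(k\ge1). \tag{1.8}$$

Suppose (1.7) and, with $\eta=\delta_1/(8K^2M)$,

$$\emptyset\ne S_1(x^0)\subset p^1+\eta r_1B,\qquad E_k\le\eta\,\delta_{k-m_k}^2\quad(k\ge1). \tag{1.9}$$

Then ALG 3 is well defined, and each of its sequences satisfies

$$\|x^k-p^k\|\le\frac{\delta_kr_k}{2KM}. \tag{1.10}$$

In particular, $\|x^k-\bar x\|=O(\theta_k)$ if $\psi$ is bounded.

*Proof.* Put $\kappa=1/(2KM)$. The estimate holds for $k=0,1$. Assume it up to $k$, and write $m=m_k$. By (1.7) and $z^0=p^0$, the points $z^j$ with $j\le k$ exist and satisfy

$$\|z^j-p^j\|\le M\kappa^2\delta_j^2r_j.$$

Take any $Q$ of degree $<m$, and let $E$ be the corresponding maximum in the definition of $E_k$. The interpolation (1.3) reproduces the function $\bar x+re^{-\sigma}Q(\varphi(\sigma))$. Subtract this function from the data and apply Proposition 1. This gives

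$$\|x^{k+1}-p^{k+1}\|\le32^mr_k(M\kappa^2\delta_{k-m}^2+E)+r_{k+1}E.$$

Passing to the infimum over $Q$ and using (1.8), (1.9), we get

$$\|x^{k+1}-p^{k+1}\|\le K(M\kappa^2+2\eta)\delta_{k+1}r_{k+1}\le\kappa\delta_{k+1}r_{k+1}.\qquad∎$$

We shall use three schedules.

**A.** For a positive integer $b$, take $\varphi(\sigma)=\sigma$ and

$$m_k=\min(k,2b),\qquad\Delta_k=b\log(k+2b+1),\qquad\delta_k=(k+1)^{-b}.$$

Then $\theta_k\le(k!)^{-b}$.

**B.** With $\alpha=10^{-4}$, take $\varphi(\sigma)=\sigma$ and

$$m_k=\lceil\alpha k\rceil,\qquad\Delta_k=1+\alpha k/2,\qquad\delta_k=e^{-4\alpha k}.$$

Then $\theta_k\le\exp(-(k/200)^2)$.

**C.** For a positive integer $q$, put $m=\lceil\sqrt q\,\rceil$ and $\lambda=1+1/(4m+4)$. Take $\varphi(\sigma)=e^{-\sigma/q}$ and

$$m_k=\min(k,m),\qquad\Delta_k=q\lambda^k,\qquad\delta_k=e^{-2\Delta_k}.$$

Then $\sigma_k=(4m+4)(\Delta_k-q)$ and $\theta_{k+1}=e^{-q}\theta_k^\lambda$.

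**Proposition 2.** Each of these schedules satisfies (1.8) for some $K$. Let $\Psi:[u^*,\infty)\to X$, $u^*\ge0$, have a limit at infinity. For A, B and C, respectively, suppose:

(a) $\Psi$ is eventually of class $C^{2b}$, and $\Psi^{(2b)}(\tau)=o(\tau^{-2b})$;

(b) $\Psi$ differs negligibly from a bounded holomorphic function on some $\Omega_R$, with values in the complexification of $X$;

(c) for large $\tau$, $\Psi(\tau)$ is a convergent power series in $e^{-\tau/q}$.

Then the numbers $E_k$ of $\psi=\Psi(u+\cdot)$ satisfy $\sup_kE_k/\delta_{k-m_k}^2\to0$ as $u\to\infty$.

*Proof.* For fixed $k$, a constant $Q$ shows that $E_k\to0$ as $u\to\infty$. So it suffices to verify (1.8) for large $k$ and to prove $E_k=o(\delta_{k-m_k}^2)$ as $k\to\infty$, uniformly in $u\ge u^*$. Put $J_k=[u+\sigma_{k-m_k},\,u+\sigma_{k+1}]$.

A. Both sides of (1.8) have order $k^{-b}$. The interval $J_k$ has length $O(\log k)$, and its left end is at least $(b+o(1))k\log k$. Taylor's formula gives $E_k=o(k^{-2b})$.

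B. Condition (1.8) holds because $\log32+\frac12+4<8(1-\alpha)$. Let $c$ be the midpoint of $J_k$ and $d$ its half-length. Then

$$\frac dc\le\frac{\sigma_{k+1}-\sigma_{k-m_k}}{\sigma_{k+1}+\sigma_{k-m_k}}\to\frac{1-(1-\alpha)^2}{1+(1-\alpha)^2}<\frac{3\alpha}2.$$

For large $k$, the disc with centre $c$ and radius $c/2$ lies in $\Omega_R$. By Cauchy's estimates, the Taylor polynomial of degree $m_k-1$ at $c$ approximates the holomorphic function on $J_k$ within $O((3\alpha)^{\alpha k})=O(e^{-8.1\alpha k})$. Take its real part for $Q$. The negligible term is $O(e^{-k})$ on $J_k$, since $\sigma_{k-m_k}$ grows like $k^2$. Finally, $\delta_{k-m_k}^2\ge e^{-8\alpha k}$.

C. From $\lambda^{m+1}\le e^{1/4}<4/3$ we get $1+2\lambda<4\lambda^{-m}$, which gives (1.8). Truncation of the power series yields

$$E_k=O(e^{-m\sigma_{k-m}/q})=O\big(e^{-4m(m+1)\Delta_{k-m}/q}\big).$$

This is $o(e^{-4\Delta_{k-m}})$ because $m(m+1)>q$. ∎

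The speed $\theta_k$ is prescribed by the schedule, and the modulus $\omega$ does not enter. It remains to find equations for which (1.7) and (a), (b) or (c) hold automatically.

## 2. Special types of functions f

### 2.1. Definable equations

"Definable" refers to an o-minimal expansion of the real field. The structure $R_{an}$ is generated by the analytic functions restricted to compact cubes; we call its definable objects *subanalytic*. Adding $\exp$ gives $R_{an,\exp}$. We use the following standard facts (L. van den Dries 1998).

- A definable function of one variable is monotone and $C^p$ near $+\infty$ and near $0+$, for each $p$.
- The members of a definable family of subsets of $R$ have a bounded number of components.
- Definable sets have boundaries of measure zero.
- A definable map on an open set is $C^2$ outside a closed definable null set.

Our assumption is

**(T)** $U\subset R^n$ is open, $f:U\to R^n$ is definable and $L$-Lipschitz, and $f(\bar x)=0$. All $A\in G(x)$, $x\in U$, are invertible with $\|A^{-1}\|\le l$. Moreover, (0.2) holds, and $G(x)=\{Df(x)\}$ outside a definable null set.

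The last sentence is automatic if $G(x)\subset\partial f(x)$. Indeed, by Bolte, Daniilidis and Lewis (2009), a definable Lipschitz map satisfies at each $x$

$$\sup_{A\in\partial f(x')}\|f(x')-f(x)-A(x'-x)\|=o(\|x'-x\|). \tag{2.1}$$

For subanalytic $f$, we call $q$ a *denominator* if every subanalytic curve $x(t)\to\bar x$ $(t\downarrow0)$ with $f(x(t))=tv$ for a fixed $v$ is a convergent power series in $t^{1/q}$.

Under (T) a denominator exists. Each $\partial f(x')$ contains a limit of Jacobians whose inverses are bounded by $l$. So (2.1) shows that the fibres of $f$ are discrete, and $f^{-1}$ splits into finitely many subanalytic branches. By the preparation theorem (J.-M. Lion and J.-P. Rolin 1997), the Puiseux expansions at $t=0$ of a subanalytic function of $(v,t)$ have a denominator independent of $v$.

Put $f_r(w)=f(\bar x+rw)/r$. Let $Z$ be a closed definable null set outside which $f$ is $C^2$ and $G=\{Df\}$.

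**Proposition 3.** Suppose (T). For almost every $\bar w\in R^n$ there are $\rho,r^*,M_0>0$ such that

$$\bar x+rw\in U\setminus Z\quad\text{and}\quad\|D^2f_r(w)\|\le M_0\qquad(w\in\bar w+\rho B,\ 0<r<r^*).$$

*Proof.* If $\bar x+rw\in U\setminus Z$, let $h(w,r)$ be the sum of the absolute values of all second partial derivatives of $f_r$ at $w$. Otherwise put $h(w,r)=\infty$.

Restrict a first partial derivative of a component of $f_r$ to a line parallel to an axis. It is bounded by $L$. Within the set where $h$ is finite, the sets where its derivative is positive or negative have a bounded number of components, uniformly in $r$ and the line. By Fubini's theorem, $\int_Ih(w,r)\,dw$ therefore stays bounded as $r\to0$, for each cube $I$.

For every $w$, the limit of $h(w,r)$ as $r\to0$ exists in $[0,\infty]$. By Fatou's lemma it is finite almost everywhere. Hence the definable sets

$$W_i=\{w:\ h(w,r)\le i\ \text{ for }0<r<1/i\}$$

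cover almost all of $R^n$, and so do their interiors. ∎

The next statement supplies condition (b). A remainder is necessary here, as the function $\exp(-e^\tau)$ shows.

**Proposition 4.** Let $h$ be a bounded real function on a half-line $[u^*,\infty)$, definable in $R_{an,\exp}$. Then there is a holomorphic $\tilde h$ on some $\Omega_R$ such that $h-\tilde h$ is negligible and $\tilde h(\zeta)\to h(\infty)$ as $|\zeta|\to\infty$.

*Proof.* We work with definable germs at $+\infty$. By van den Dries, Macintyre and Marker (1994, Corollary 4.7), each such germ is obtained from $\tau$ and constants by finitely many ring operations, restricted analytic functions, exponentials and logarithms.

*1. Fields of convergent series.* A *scale* is a multiplicative group $\mathcal M$ of positive definable germs, closed under rational powers, in which every element other than $1$ tends to $0$ or $\infty$. Elements tending to $0$ are called *small*. Let $\mathcal K(\mathcal M)$ consist of the germs

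$$\nu\,\Phi(\mu_1,\dots,\mu_p),$$

where $\nu,\mu_i\in\mathcal M$, the $\mu_i$ are small, and $\Phi$ is a convergent real power series. This set is a ring.

Every nonzero element has such a representation with $\Phi(0)\ne0$. To see this, group the exponents $a\in\mathbb N^p$ according to the germ $\mu^a$. Each group is an antichain, hence finite by Dickson's lemma. Delete all groups whose coefficients sum to zero. By absolute convergence, this does not change the germ.

The remaining support has finitely many minimal exponents, so there is a largest germ $\mu_*$ among its $\mu^a$. The group of $\mu_*$ contributes $c\mu_*$ with $c\ne0$. By Dickson's lemma again, the other terms form a finite sum $\sum\mu^a\Phi_a(\mu)$ with convergent $\Phi_a$ and small $\mu^a/\mu_*$. Factoring out $\mu_*$ gives the required representation.

It follows that $\mathcal K(\mathcal M)$ is a field and that its bounded elements have the form $\Phi(\mu)$. Thus the field is closed under substitution of bounded elements into functions analytic at their limits. If it contains $\log\mathcal M$, it also contains the logarithms of its positive elements.

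*2. Towers.* Let $\mathcal M_0$ be generated by the rational powers of $\tau,\log\tau,\log\log\tau,\dots$. A *tower* is a chain of scales $\mathcal M_0\subset\dots\subset\mathcal M_i$ with $\log\mathcal M_j\subset\mathcal K_{j-1}$ for $j\ge1$, where $\mathcal K_j=\mathcal K(\mathcal M_j)$. The field $\mathcal K_0$ is closed under logarithms and differentiation. By induction and $\mu'=\mu(\log\mu)'$, so is every $\mathcal K_j$.

Let $g\in\mathcal K_i$. If $g-\log\nu$ is bounded for some $\nu\in\mathcal M_i$, then $e^g\in\mathcal K_i$. Otherwise

$$\mathcal M_{i+1}=\{\nu e^{ag}:\ \nu\in\mathcal M_i,\ a\in\mathbb Q\}$$

is a scale extending the tower. Induction over the formula for $h$ now places $h$ in some $\mathcal K_i$.

*3. Continuation.* We prove the assertion for the bounded elements of $\mathcal K_i$ by induction on $i$. It is preserved by substitution into a convergent power series, so it suffices to treat a small $\mu\in\mathcal M_i$. For $i=0$, use the principal branches. The modulus of each iterated logarithm at $\zeta$ is asymptotic to its value at $|\zeta|$.

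For $i\ge1$, put $g=-\log\mu\in\mathcal K_{i-1}$, so that $g\to+\infty$. If $g/\sqrt\tau\to\infty$, take $\tilde\mu=0$. Otherwise $g=O(\sqrt\tau)$. By l'Hôpital's rule, $\chi=\tau g'/g\in\mathcal K_{i-1}$ then has a limit $\gamma\in[0,\frac12]$. Take $\tilde\chi$ from the induction hypothesis and put

$$\tilde g(\tau)=g(\tau)\exp\int_\tau^\infty(\chi-\tilde\chi)(s)\,\frac{ds}s.$$

Then $\tilde g-g$ is negligible, and $\tau\tilde g'/\tilde g=\tilde\chi$. This equation continues $\tilde g$ to the simply connected set $\Omega_R$. Integration along circular arcs gives

$$\tilde g(\tau e^{\mathrm i\vartheta})=g(\tau)\,e^{\mathrm i\gamma\vartheta}(1+o(1))$$

uniformly for $|\vartheta|<\pi/2$. Since $|\gamma\vartheta|\le\pi/4$, the real part tends to $+\infty$. Hence $\tilde\mu=e^{-\tilde g}$ has the required properties. ∎

**Theorem 2.** Suppose (T), and apply ALG 3 to (0.1) with

- schedule A, for any $b$; or
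- schedule B, if $f$ is definable in $R_{an,\exp}$; or
- schedule C, if $f$ is subanalytic with denominator $q$.

Let $\Gamma$ be the set of starting points $x^0$ for which the method is well defined and always satisfies

$$\tfrac13\theta_k\|x^0-\bar x\|\le\|x^k-\bar x\|\le3\theta_k\|x^0-\bar x\|\qquad(k\ge0). \tag{2.2}$$

Then $(\bar x+rB)\setminus\Gamma$ has outer measure $o(r^n)$ as $r\to0$. Moreover, $\Gamma$ contains a set $\{\bar x+rw:\ 0<r<r',\ w\in B'\}$, where $r'>0$ and $B'$ is an open ball.

*Proof.* *The paths.* Take $\bar w\ne0$ as in Proposition 3. Shrink $\rho$ so that $\rho\le\min(1,\|\bar w\|/2)$ and $lM_0\rho\le\frac12$. Let $\bar v=\lim_{r\to0}f_r(\bar w)$, and let $V$ be the open ball of radius $\rho/(8l)$ about $\bar v$. Decrease $r^*$ so that $r^*<1$ and $f_r(\bar w)\in V$ for $r<r^*$.

For $v\in V$ and $r<r^*$, the map

$$w\mapsto w-Df_r(\bar w)^{-1}(f_r(w)-v)$$

is a $\frac12$-contraction of $\bar w+\rho B$ and moves the centre by at most $\rho/4$. So $f_r(w)=v$ has exactly one solution $g_r(v)$ in this ball, and $\|g_r(v)-\bar w\|\le\rho/2$. The solution is definable in $(r,v)$ and $2l$-Lipschitz in $v$.

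Put $\Psi_v(\tau)=g_{e^{-\tau}}(v)$. For $r=e^{-u}<r^*$, consider the starting point $x^0=\bar x+rg_r(v)$ and the path with $\psi=\Psi_v(u+\cdot)$. Then $f(p(\sigma))=e^{-\sigma}f(x^0)$.

*Condition (1.7).* The ball $p^k+\frac12\rho r_kB$ lies in $\bar x+r_k(\bar w+\rho B)$. There we have $G=\{Df\}$ and $\|D^2f\|\le M_0/r_k$. Taylor's formula gives (1.7) with $M=2/\rho$. Thus the number $\eta$ of Theorem 1 is independent of $r$ and $v$.

*Condition (1.9).* Fix $v$. Every bounded definable $h$ satisfies $\tau h'(\tau)\to0$, since the limit exists and any other value would make $h$ unbounded. Applying this successively to the components of $\tau^j\Psi_v^{(j)}$ gives

$$\Psi_v^{(j)}(\tau)=o(\tau^{-j})\qquad(j\ge1).$$

This proves (a). In the other two cases, (b) follows from Proposition 4, and (c) from the definition of $q$ and the boundedness of $\Psi_v$. By Proposition 2, the second part of (1.9) holds for small $r$.

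Differentiation of $f(p(\sigma))=e^{-\sigma}f(x^0)$ shows that $x^1=p(0)+(1-\theta_1)p'(0)$. Hence

$$\frac{x^1-p^1}{r_1}=\Psi_v(u)-\Psi_v(u+\sigma_1)+(e^{\sigma_1}-1)\Psi_v'(u)\to0\qquad(u\to\infty).$$

So the first part also holds for small $r$.

*The set $\Gamma$.* For integers $i>1/r^*$, let $V_i$ be the set of $v\in V$ for which (1.9) holds for all $r<1/i$. These sets increase to $V$. They are relatively closed, since $x^1$, $p^1$ and each $E_k$ depend continuously on $v$ for fixed $r$.

If $v\in V_i$ and $r<1/i$, then (1.10) places each $x^k$ in $\bar x+r_k(\bar w+\rho B)$. As $\rho\le\|\bar w\|/2$, this implies (2.2). Thus

$$\bar x+rg_r(V_i)\subset\Gamma\qquad(r<1/i). \tag{2.3}$$

Choose a ball $B''\subset\bar w+\rho B$ about $\bar w$ with $f_r(B'')\subset V$ for all small $r$. For such $r<1/i$, the points $w\in B''$ with $\bar x+rw\notin\Gamma$ lie in $g_r(V\setminus V_i)$. This set has measure at most $(2l)^n|V\setminus V_i|$. So the outer measure of these points tends to zero with $r$. Finitely many balls $B''$ cover $B$ up to arbitrarily small measure, and the first assertion follows.

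By Baire's theorem, some $V_i$ has an interior point $v'$. Put $w'=\lim_{r\to0}g_r(v')$. Since $\|f_r(w)-v'\|\le L\|w-g_r(v')\|$, all $w$ near $w'$ belong to $g_r(V_i)$ for all small $r$. Now (2.3) gives the second assertion. ∎

In all three cases, (2.2) implies Q-superlinear convergence. With schedule B it gives

$$\|x^k-\bar x\|\le3e^{-(k/200)^2}\|x^0-\bar x\|\qquad(x^0\in\Gamma),$$

and the method contains no parameter depending on $f$. With schedule C the Q-order is $1+1/(4\lceil\sqrt q\,\rceil+4)$.

### 2.2. Complementarity problems

Consider $0\in f(x)+N(x)$, where $f$ is Lipschitz, $N$ is maximal monotone, and both are definable. Suppose that $(f+N)^{-1}$ has a single-valued Lipschitz localization $x(y)$ around $(0,\bar x)$. With $J=(I+N)^{-1}$, form the normal map (S.M. Robinson 1992)

$$\hat f(z)=f(Jz)+z-Jz.$$

Near $\bar z=\bar x-f(\bar x)$ it has the Lipschitz inverse $y\mapsto x(y)+y-f(x(y))$. Therefore $\hat f$ satisfies (T) if $G$ consists of the limits of its Jacobians. Theorem 2 applies to $\hat f$, and $\|Jz-\bar x\|\le\|z-\bar z\|$.

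For example, schedule B covers such problems over products of exponential cones when $f$ is definable in $R_{an,\exp}$.

### 2.3. Slow examples and lower bounds

For $0<|y|\le1/e$, let $s(y)$ be either $1/\log(1/|y|)$ or $|y|^{1/q}$, and put $s(0)=0$. With $\beta=1/100$, consider

$$g(y)=\xi+y+|y|\,h(s(y)). \tag{2.4}$$

Here $|\xi|\le\beta$, and $h$ is holomorphic on $|s|<2$, real on the real axis, and bounded by $\beta$.

The quantity $ys'(y)$ equals $s^2$ or $s/q$. By Cauchy's estimate, $|g'-1|\le2\beta$ away from $0$. So $f=g^{-1}$ is defined on $U=(-\frac13,\frac13)$ and satisfies (T) with $G=\partial f$ and $\bar x=\xi$.

Denote the two resulting classes by $\mathcal F_{\log}$ and $\mathcal F_q$. Members of $\mathcal F_{\log}$ are definable in $R_{an,\exp}$. Members of $\mathcal F_q$ are subanalytic with denominator $q$.

A step of ALG 1 from $x=g(y)$ gives

$$x^+-\xi=-|y|\,h'(s(y))\,ys'(y).$$

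Thus ALG 1 converges from every point of $U$. Now take $h(s)=\beta s/2$ and $x^0\ne\xi$. In $\mathcal F_q$ the order is exactly $1+1/q$. In $\mathcal F_{\log}$, the numbers $u_k=-\log|f(x^k)|$ satisfy $u_{k+1}=u_k+2\log u_k+O(1)$, whence $u_k=(2+o(1))k\log k$.

**Theorem 3.** Consider any deterministic rule which chooses $x^k\in U$ from the values and first derivatives of $f$ at $x^0,\dots,x^{k-1}$.

(i) For some $f\in\mathcal F_{\log}$, it produces $|f(x^k)|\ge\exp(-Ck^2\log k)$ for all $k\ge2$, with an absolute constant $C$.

(ii) For some $f\in\mathcal F_q$, it produces $|f(x^k)|\ge\exp(-C_q(1+3/\sqrt q)^k)$ for all $k$.

*Proof.* We construct functions $g_k$ of the form (2.4), beginning with $g_{-1}(y)=y$. Suppose that the queries $x^j$, $j<k$, have been answered with values $y_j\ne0$ and derivatives consistent with $g_{k-1}^{-1}$. These answers determine $x^k$.

Let $\Theta(s)$ be $e^{1/s}$ in case (i) and $s^{-q}$ in case (ii), so that $\Theta(s(y))=1/|y|$. Let $H_k$ be the Hermite polynomial matching $\Theta$ and $\Theta'$ at the distinct points among $s(y_j)$, $j<k$, with $H_0=0$. Then

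$$d_k(y)=1-|y|H_k(s(y))$$

vanishes together with its derivative at each of these $y_j$. Put

$$b_k=\max\{1,\max_{|s|\le2}|H_k(s)|\},\qquad\tau_k=\frac{\beta\,2^{-k-1}}{b_k},\qquad g_k=g_{k-1}\pm\tau_kd_k.$$

Choose the sign so that $|x^k-g_k(0)|\ge\tau_k$, and answer the query according to $g_k^{-1}$. Earlier answers remain valid, and $|y_k|\ge\tau_k/2$.

The changes of $\xi$ sum to at most $\beta$, and so do the changes of $h$ in the supremum norm. Hence all $g_k$ and their limit $g$ have the form (2.4). The function $f=g^{-1}$ is consistent with every answer.

It remains to estimate $U_k=\max_{j\le k}\log(1/|y_j|)\ge1$. We have

$$\log(1/|y_k|)\le\log b_k+O(k+1).$$

The polynomial $H_k$ has at most $2k$ interpolation nodes in $(0,1]$, counted with multiplicity. By Newton's interpolation formula, its maximum on $|s|\le2$ is at most $9^k$ times the largest modulus of a divided difference of $\Theta$ on these nodes.

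(i) Write $u=U_{k-1}$. All nodes are at least $1/u$. Cauchy's estimate with radius $1/(2u^2)$ bounds the divided differences by $e^{u+1}(2u^2)^{2k}$. Therefore

$$U_k\le U_{k-1}+4k\log U_{k-1}+O(k).$$

Summation gives $U_k=O(k^2(1+\log U_k))$, and thus $U_k=O(k^2\log k)$.

(ii) Formula (1.6) extends to repeated nodes by continuity. It bounds the divided differences by $2^{2k+q}\exp\big(U_{k-1}+\frac2q\sum_{j<k}U_j\big)$. Therefore

$$U_k\le U_{k-1}+\frac2q\sum_{j<k}U_j+O(k+q).$$

The number $\mu=1+3/\sqrt q$ satisfies $q(\mu-1)^2=9>2\mu$, that is,

$$\frac1\mu+\frac2{q(\mu-1)}<1.$$

Induction yields $U_k\le C_q\mu^k$ for sufficiently large $C_q$. ∎

In both classes $|f(x)|$ and $|x-\bar x|$ agree up to a factor $2$, so the bounds apply to the errors as well. For $R_{an,\exp}$, a factor $\log k$ in the exponent separates Theorems 2 and 3. For general o-minimal structures we prove no matching lower bound.

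## 3. Some numerical topics

### 3.1. Restarts

Membership in $\Gamma$ need not be known in advance. Fix a sequence $w^i$ dense in $B$.

**ALG 4**

stage $i$: given $t^i$, stop if $f(t^i)=0$. Otherwise put $\varrho_i=\|f(t^i)\|^{1/2}$ and run ALG 3 from $x^0=t^i+\varrho_iw^i$ as long as

$$x^k\in U,\qquad\|x^k-t^i\|\le\varrho_i^{1/2},\qquad\|f(x^k)\|\le\theta_k. \tag{3.1}$$

If a test fails, obtain $t^{i+1}$ from $t^i$ by one step of ALG 1 and go to stage $i+1$.

**Theorem 4.** Under the hypotheses of Theorem 2, let $t^0$ be a point from which every run of ALG 1 converges to $\bar x$. Then ALG 4 either stops at a zero or, after finitely many steps, enters a stage which never ends. In that stage $\|f(x^k)\|\le\theta_k$ for all $k$.

This applies to every $t^0$ sufficiently near $\bar x$, and then also $\|x^k-\bar x\|\le2l\theta_k$.

*Proof.* By (0.2) and $\|A^{-1}\|\le l$,

$$\|x-\bar x\|\le2l\|f(x)\|\qquad\text{near }\bar x. \tag{3.2}$$

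Suppose there are infinitely many stages. Then $t^i\to\bar x$, $\varrho_i\to0$ and $\|t^i-\bar x\|=O(\varrho_i^2)$. Stage $i$ therefore starts at $\bar x+\varrho_i(w^i+o(1))$.

After rescaling, the ball $B'$ of Theorem 2 lies in $B$. Infinitely many $w^i$ belong to the concentric ball of half its radius, so infinitely many stages start in $\Gamma$. For large such $i$, (2.2) gives $\|x^k-\bar x\|\le6\varrho_i\theta_k$ for all $k$. Then no test in (3.1) ever fails, which is a contradiction.

If $t^0$ is near $\bar x$, each step of ALG 1 at least halves the error. All $t^i$ then stay near $\bar x$, and so do all points admitted by (3.1). The last assertion follows from (3.2). ∎

ALG 4 is deterministic once a selection of $G$ is fixed, and it works on both classes of Section 2.3 from every point of $U$. So Theorems 3 and 4 refer to the same model of computation. The number of steps before the last restart depends on the problem, and we give no bound for it.

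### 3.2. Cost of a step

The coefficients expressing $x^{k+1}$ through $z^{k-m_k},\dots,z^k$ depend only on the schedule. Beyond one ordinary Newton step, ALG 3 therefore needs only a linear combination of $m_k+1$ stored vectors. Alternating the steps of ALG 4 with those of a separate run of ALG 1 gives the better of the two speeds, at twice the number of steps.

The constants were chosen to keep the proofs short, and exact arithmetic is assumed. The order of schedule C exceeds $1+1/q$ for all $q\ge29$. Schedule B overtakes ALG 1 on the logarithmic example only for very large $k$. The results thus describe asymptotic speed and imply no advantage at ordinary machine precision.

## References

Bolte, J.; Daniilidis, A.; Lewis, A. Tame functions are semismooth. Math. Program. 117 (2009), 5–19

Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. Numer. Math. 20 (1973), 327–341

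Charisopoulos, V.; Davis, D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)

van den Dries, L. Tame Topology and O-minimal Structures. Cambridge University Press (1998)

van den Dries, L.; Macintyre, A.; Marker, D. /1/ The elementary theory of restricted analytic fields with exponentiation. Ann. of Math. 140 (1994), 183–205

/2/ Logarithmic-exponential power series. J. London Math. Soc. 56 (1997), 417–434

Gfrerer, H.; Outrata, J.V. On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. 31 (2021), 489–517

Kaiser, T.; Speissegger, P. Analytic continuations of log-exp-analytic germs. Trans. Amer. Math. Soc. 371 (2019), 5203–5246

Klatte, D.; Kummer, B. Approximations and generalized Newton methods. Math. Program. 168 (2018), 673–716

Kummer, B. Newton's method for non-differentiable functions. In Guddat et al. (eds.): Advances in Mathematical Optimization. Akademie-Verlag Berlin (1988), 114–125

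Levin, D. Development of non-linear transformations for improving convergence of sequences. Int. J. Comput. Math. 3 (1973), 371–388

Lion, J.-M.; Rolin, J.-P. Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier 47 (1997), 859–884

Morgan, A.P.; Sommese, A.J.; Wampler, C.W. A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. 63 (1992), 391–409

Qi, L.; Sun, J. A nonsmooth version of Newton's method. Math. Program. 58 (1993), 353–367

Robinson, S.M. Normal maps induced by linear transformations. Math. Oper. Res. 17 (1992), 691–714

Roubal, T. On semilocal convergence of a semismooth* Newton method. arXiv:2611.32177 (2026)

Sidi, A. An algorithm for a special case of a generalization of the Richardson extrapolation process. Numer. Math. 38 (1982), 299–307

Stoer, J.; Wechs, M.; Mizuno, S. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. 23 (1998), 832–862
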